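# Recursive Feature Machines provably grok modular arithmetic: when the transition happens and which features cause it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive Feature Machines (RFM) turn the Neural Feature Ansatz (NFA) and the Features at Convergence Theorem (FACT) into learning algorithms. Some of the strongest evidence for both relations is that RFM groks modular arithmetic: its test accuracy stays near zero and then jumps to 100%, while circulant features emerge. This evidence has been experimental. We prove the phenomenon for the standard algorithm, started at the identity and run with the quadratic kernel on one random training set. For a large abelian group of order $p$ and training fraction $r$, we show that (a) every test point is misclassified before iteration $\log_{1+r}\big(1+\sqrt{8p/(r(1-r))}\big)+o(1)$, and every test point is correct in a window of proportional length after it; (b) the learned circulant is the centered histogram of the differences $a-b$ in the training set; and (c) with a general matrix power $s\in[1/4,1/2]$, the transition occurs in logarithmic time exactly when $2s(1+r)>1$. After one NFA step, the FACT update amplifies the same feature at the rate $2s(1+r/2)$.

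## 1 Introduction

A theory of feature learning should explain how a model comes to generalize on a task where fixed features fail. Two candidates are the NFA of Radhakrishnan et al. [2] and the FACT of Boix-Adsera, Mallinar, Simon and Belkin [1]. Each expresses a layer's feature matrix through gradients of the fitted model. Iterating either expression around a kernel machine gives an RFM.

Modular arithmetic is a demanding test of these relations. The target has no low-dimensional relevant subspace, and neural networks learn it only long after fitting the data, a delay known as grokking [4]. Mallinar et al. [3] discovered that NFA-RFM groks too, and [1] found the same for FACT-RFM. Yet RFM interpolates at every iteration, starts from a matrix with no structure, and receives no description of the group. This raises the question:

> *Why does iterating these relations make a kernel machine grok, and can we predict when it will happen and what will be learned?*

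**Our main result is an explicit formula for every test logit at every iteration, from initialization until after the transition.** It has four consequences.

1. **NFA-RFM groks, at an iteration that we determine up to $o(1)$.** Test accuracy moves from exactly 0 to exactly 1, with at most one iteration in between. We use no sample splitting and no special initialization, and $p^{2-\kappa}$ samples suffice for an absolute $\kappa>0$ (Section 3).

2. **The learned features are an explicit statistic of the training set.** The apparently random circulant is an amplified copy of the sampling fluctuations in the number of training pairs with each difference $a-b$ (Section 3).

3. **There is a sharp threshold in the training fraction and the matrix power.** The square root used in practice is the only power in $[1/4,1/2]$ that groks in logarithmic time for every fixed fraction (Section 4).

4. **NFA and FACT amplify the same feature at different rates.** Their circulant parts are proportional, with ratio $(2+2r)/(2+r)$ (Section 5).

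### 1.1 Related literature

**Grokking in RFM.** Mallinar et al. [3] identified the block-circulant features, showed experimentally that random circulants suffice for generalization, and proved that kernel machines given suitable circulant features implement Fourier multiplication. Tomàs, Mallinar and Belkin [5] found that symmetric training sets can prevent grokking. The role of circulants and of symmetry breaking is their discovery. We know of no earlier proof that the iteration finds these features or generalizes from a random split.

**Guarantees for RFM.** Linear RFM is understood through iteratively reweighted least squares [6, 7]. For nonlinear kernels, Zhu et al. analyze a diagonal variant with fresh samples at each step [8], and subspace recovery from the gradients of a kernel predictor [9]. These results concern sparse or low-rank structure. Here the feature matrix has nearly full rank, and the same data are reused for a growing number of steps.

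**Theory of grokking in networks.** Mohamadi et al. [10] prove that permutation-equivariant kernel methods need a constant fraction of the table to reach small error, whereas suitably regular network solutions generalize from fewer samples. Fourier features have been derived from margin maximization [11] and from training dynamics [12]. Kumar and Sankaranarayanan [13] prove delayed generalization from constructed initializations. Two earlier ideas appear in our mechanism: hidden progress through amplification of a weak signal [14], and the use of pairs of examples with equal labels to constrain a representation [15].

## 2 Training setup and background

**Data.** Let $G$ be an abelian group of order $p$, not necessarily prime. The pair $(a,b)\in G^2$ has input $x_{ab}=(e_a,e_b)\in\mathbb R^{2p}$ and label $e_{a+b}\in\mathbb R^p$. Each pair enters the training set independently with probability $r$, and the other pairs form the test set. We write $S\in\{0,1\}^{G\times G}$ for the indicator of the training set and $n$ for its size. Up to relabeling, this covers modular addition and subtraction, and multiplication and division of nonzero residues modulo a prime.

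**Algorithms.** Set $M_0=I$. At iteration $t$, interpolate the training data by
$$f^{(t)}(x)=\sum_{i=1}^n(x^\top M_tx_i)^2\beta_i,\qquad \beta_i\in\mathbb R^p,$$
and predict the class with the largest output. Then, for a power $s>0$, use one of the updates
$$M_{t+1}=(\mathsf{AGOP}_t)^s,\qquad \mathsf{AGOP}_t=\frac1n\sum_{i,c}\nabla f_c^{(t)}(x_i)\nabla f_c^{(t)}(x_i)^\top, \tag{NFA}$$
$$M_{t+1}=(\mathsf{FACT}_tM_t)^s,\qquad \mathsf{FACT}_tM_t=2\sum_{i,j}(x_i^\top M_tx_j)(\beta_i^\top\beta_j)\,M_tx_ix_j^\top M_t. \tag{FACT}$$
For $s=1/2$, the first is the algorithm of [3]. The second is then the geometrically averaged update of [1, Section 5], in its dual form, which is defined without a ridge.

*NFA-RFM* uses (NFA) at every step. In this paper, *FACT-RFM* uses (NFA) for its first step and (FACT) afterwards. Section 5 explains why. Rescaling $M_t$ leaves $f^{(t)}$ unchanged and only rescales $M_{t+1}$, so we may normalize the iterates freely.

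**The difference histogram.** A $G\times G$ matrix is *circulant* if its entries depend only on $a-b$. Let $n_u$ count the training pairs with $a-b=u$, and define the circulant
$$Z(a,b)=\frac{n_{a-b}-n/p}{\sqrt{pr(1-r)}}.$$
We write $J$ for the $p\times p$ all-ones matrix. The symbol $\Pi$ denotes $I-J/p$, and also the $2p\times2p$ matrix with two such diagonal blocks. The upper right block of a $2p\times 2p$ matrix $X$ is $X_{12}$, and $\|\cdot\|$ is the operator norm.

## 3 RFM groks at a predictable iteration

One scalar sequence governs the dynamics. Put $\gamma_0=0$, and for $t\ge1$ define
$$
\begin{aligned}
\text{NFA-RFM:}&\quad g=2s(1+r), &\gamma_t&=\frac{s^2r^3(1-r)}{p}\,(1+g+\dots+g^{t-1})^2,\\
\text{FACT-RFM:}&\quad g=2s(1+r/2), &\gamma_t&=\frac{s^2r^3(1-r)}{p}\,g^{2t-2}.
\end{aligned}
$$

**Theorem 3.1 (Logits and features of RFM).** *There are absolute constants $\kappa\in(0,1/100)$ and $p_0$ with the following property. Let $p\ge p_0$ and $p^{-\kappa}\le r\le1-p^{-\kappa}$. With probability at least $1-p^{-10}$, the following hold for both algorithms, all $s\in[1/4,1/2]$, and every iteration $t\le p^{2\kappa}$ with $\gamma_t\le p^{2\kappa}$.*

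*(a) The kernel matrix is invertible, so the training loss is zero.*

*(b) For every test pair $(a,b)$ and every class $c$,*
$$\Big|\,rp\,f_c^{(t)}(x_{ab})-\big[S(a,c-a)+S(c-b,b)-r+\gamma_t\,1_{\{c=a+b\}}\big]\Big|\le p^{-1/4}.$$

*(c) If $\gamma_t<2-2p^{-1/4}$, every test pair is misclassified. If $\gamma_t>2+2p^{-1/4}$, every test pair is classified correctly.*

*(d) Let $\lambda_t=\sqrt{\gamma_t}/(rp)$. For $t\ge1$, after rescaling $M_t$,*
$$\|M_t-\Pi\|\le p^{-0.49},\qquad \|\Pi(M_t)_{12}\Pi-\lambda_tZ\|_F\le p^{-0.49}.$$
*For comparison, $\|\lambda_tZ\|_F=(1+o(1))\sqrt{\gamma_t}/r$.*

Part (b) describes a vote. A class receives one vote if it occurred in training with first operand $a$, and another if it occurred with second operand $b$. The correct class can receive neither, because $(a,b)$ was held out. Feature learning gives it $\gamma_t$ votes, so it wins once $\gamma_t$ passes 2.

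**Corollary 3.2 (Grokking time).** *Let $s=1/2$, and set*
$$t_*=\frac{\log\big(1+\sqrt{8p/(r(1-r))}\big)}{\log(1+r)}\ \text{ for NFA-RFM},\qquad t_*=1+\frac{\log\big(8p/(r^3(1-r))\big)}{2\log(1+r/2)}\ \text{ for FACT-RFM}.$$
*On the event of Theorem 3.1, test accuracy is 0 for $t\le t_*-p^{-1/5}$, and it is 1 for $t_*+p^{-1/5}\le t\le(1+\kappa)t_*$.*

*Proof.* Extend $\gamma_t$ to real $t>0$ by its closed form. Then $\gamma_{t_*}=2$, and $\log\gamma_t$ has derivative at least $2\log g\ge r/2$. Hence $|t-t_*|\ge p^{-1/5}$ implies $|\gamma_t-2|>2p^{-1/4}$. Since $g^{t_*}\le p^{0.6}$, every $t\le(1+\kappa)t_*$ satisfies $\gamma_t\le8p^{1.2\kappa}$ and $t\le3p^\kappa\log p$. So Theorem 3.1(c) applies for large $p$. ∎

**Remark 3.3 (Hidden progress).** Fix $r$ and take $s=1/2$. By (d), the centered off-diagonal block has correlation $1-o(1)$ with $Z$ from iteration $t_*/10$ through the end of the window. The features therefore take their shape while test accuracy is still zero.

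**Remark 3.4 (Comparison with experiments).** At $p=61$ and $r=1/2$, the NFA formula gives $t_*\approx9.4$. The curves in [3, Figure 2], for $p=61$, are flat for eight iterations and then turn. The theorem itself is asymptotic and makes no claim at that size.

**Remark 3.5 (Fixed sample size).** If $rp^2$ is an integer, it is the most likely value of $n$. Conditioning on it gives the theorem for a uniform training set of that size, with failure probability at most $2p^{-8}$.

**Proof intuition.** Let $B_c$ be the indicator matrix of the training pairs with label $c$. For a $p\times p$ matrix $X$, boldface denotes $\mathbf X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. If $M\approx I+\mathbf C$ with $C$ small, the interpolant is $f_c(x)=\frac12x^\top A_cx$ with
$$A_c\approx \mathbf B_c+\mathbf C\mathbf B_c+\mathbf B_c\mathbf C+\mathbf C\mathbf B_c\mathbf C,$$
up to a correction that produces the two votes above.

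The AGOP is proportional to $\sum_cA_c\Sigma A_c$, where $\Sigma$ is the second moment of the inputs. After centering and normalizing, its off-diagonal block is approximately
$$2C+2\psi(C)+\frac{\psi(S-rJ)}{rp},\qquad\text{where}\quad \psi(X)=\frac1{rp}\sum_cB_cX^\top B_c.$$
The map $\psi$ links the cells $(a,b)$ and $(a',b')$ when $(a,b')$ and $(a',b)$ are training pairs with equal labels. This forces $a-b=a'-b'$, so $\psi$ is close to $r$ times the projection onto circulants.

The last term therefore plants a small multiple of $Z$. Taking the square root halves the displayed block, so each later step multiplies circulants by $1+r$ and leaves the other directions of $C$ nearly unchanged. Finally, when $C=\lambda Z$, the term $CB_c^\top C$ is about $\lambda^2rp$ where $a+b=c$, and much smaller elsewhere.

The main difficulty is that the iterates depend on the data they are refitted to, while the logits must be controlled to accuracy $o(1/p)$. We isolate one event for $S$ and argue deterministically on it. The full proof occupies Appendices A–D.

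## 4 The matrix power determines a critical training fraction

The power $s$ is a tunable parameter of the NFA. On modular arithmetic its effect is sharp.

**Corollary 4.1 (Threshold for grokking).** *Fix $r\in(0,1)$ and $s\in[1/4,1/2]$. Let $r_c=\frac1{2s}-1$ for NFA-RFM and $r_c=\frac1s-2$ for FACT-RFM. With probability tending to one as $p\to\infty$:*

- *if $r>r_c$, test accuracy jumps from 0 to 1 at iteration $\frac{\log p}{2\log g}+O(1)$;*
- *if $r\le r_c$, test accuracy is 0 at every iteration $t\le p^{2\kappa}$.*

*Proof.* The condition $r>r_c$ says that $g>1$, in which case $\gamma_t$ is within constant factors of $g^{2t}/p$ for $t\ge1$. If $g\le1$, then $\gamma_t\le t^2/p<1$ for $t\le p^{2\kappa}$. Apply Theorem 3.1(c). ∎

For example, NFA-RFM with the cube root groks in logarithmic time exactly when it sees more than half of the table. At $s=1/2$ both thresholds vanish.

## 5 NFA and FACT amplify the same feature at different rates

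Boix-Adsera et al. [1, Section 5] argued, with numerical support on this task, that $\mathsf{AGOP}$ and $\mathsf{FACT}\cdot M$ are nearly proportional. We can compare the two matrices at the same iterate, including the small part of each that matters for learning.

**Proposition 5.1 (Comparison of AGOP and FACT).** *At every iterate covered by Theorem 3.1, the matrices $\mathsf{AGOP}_t$ and $\mathsf{FACT}_tM_t$ can each be rescaled to lie within $p^{-0.49}$ of $\Pi$ in operator norm. Their centered off-diagonal blocks are then $(2+2r)\lambda_tZ$ and $(2+r)\lambda_tZ$ respectively, with Frobenius error at most $p^{-0.49}$.*

The proof is at the end of Appendix D.

The updates also differ in how they start. The AGOP contains the empirical second moment of the inputs, which plants $Z$. The FACT update has no corresponding term, and its seed from $M_0=I$ is smaller than our error terms. This is why our FACT-RFM begins with one NFA step. It is consistent with the observation in [1] that the two algorithms, run separately on one split, learn different circulants.

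## 6 Discussion

For RFM, grokking comes from an instability of the memorizing solution. Sampling noise seeds a circulant, the coincidences $a+b'=a'+b$ amplify it, and the delay is the time it needs to outvote the memorized statistics. This picture also fits the experiments of [5]. Withholding the pairs with one fixed difference puts a single spike in the histogram, and they observe a single stripe in the off-diagonal block.

Our theorem follows the iteration for a constant factor beyond the jump in accuracy. It does not describe the limit $t\to\infty$. Throughout this window the test square loss $\|f(x_{ab})-e_{a+b}\|^2$ is still $1+o(1)$. For fixed $r$, we conjecture that it drops near iteration $2t_*$, when $\lambda_tZ$ reaches constant operator norm.

The constant $\kappa$ is small, and we have not optimized it. Comparing the gain $r$ with the fluctuations of $\psi$, which have size about $p^{-1/2}$, suggests that the true sample threshold is near $p^{3/2}$. That threshold, the Gaussian kernel, and FACT-RFM without the initial NFA step remain open.

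## Appendix A. Properties of a typical training set

**Scales.** Put $\varepsilon=p^{-1/2}$, $D=rp$ and $L=p^{2\kappa}$. Let $K$ be a parameter with $L\le K\le p^{\kappa'}$. We write
$$x\prec y\ \text{ if }\ |x|\le L^{O(1)}y,\qquad\qquad x\lesssim y\ \text{ if }\ |x|\le K^{O(1)}y,$$
and use $O_\prec$ and $O_\lesssim$ accordingly. The hidden exponents are absolute, and only finitely many occur.

Choose $\kappa'$ so that each $K^{O(1)}$ is at most $\varepsilon^{-0.01}$. Then choose $\kappa$ so that each $L^{O(1)}$ is at most $p^{\kappa'}$, and finally choose $p_0$ large. Bounds with $\prec$ do not depend on $K$, which will close the induction. The quantities $\log p$, $1/r$, $1/(1-r)$ and the number of iterations are all $\prec1$. In particular, $D^{-1}\sum_c$ is an average up to a factor $\prec 1$.

**Norms.** Let $|X|_\infty$ be the largest absolute entry of $X$, and $\rho(X)$ the largest Euclidean norm of a row or column. We often use
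$$|XY|_\infty\le\rho(X)\rho(Y),\qquad \rho(X)\le\|X\|\le\|X\|_F\le\sqrt{2p}\,\rho(X)\le2p|X|_\infty.$$
Multiplying by a matrix whose absolute row and column sums are at most $\nu$ increases each of these four norms by a factor at most $\nu$. The entrywise product is $\circ$, and $\mathbf 1$ is the all-ones vector. The *even part* of a $2p\times2p$ matrix consists of its two diagonal blocks, and the *odd part* consists of the other two.

**Matrices built from the data.** Set $S'=J-S$, $\tilde S=S-rJ$, and $Q=I-\Pi$ on $\mathbb R^{2p}$. Index $\mathbb R^{2p}$ by two copies of $G$. Let $\pi_c$ send $a$ in either copy to $c-a$ in the other.

Put $h_c=\mathbf B_c\mathbf 1\in\{0,1\}^{2p}$. Then $\mathbf B_c$ has entry $h_c(i)$ at $(i,\pi_ci)$ and zeros elsewhere. Thus $\mathbf B_c^2=\operatorname{Diag}(h_c)$ and $\mathbf B_c^3=\mathbf B_c$. The matrices $B_c$ are independent. Define
$$\Sigma_0=\frac{\operatorname{Diag}(\mathbf S\mathbf 1)}D,\qquad \Sigma=\frac1D\sum_ix_ix_i^\top=\Sigma_0+\frac{\mathbf S}D,\qquad \hat w_c=\frac{h_c-\frac r2\mathbf 1}D,$$
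$$\Psi(X)=\frac1D\sum_c\mathbf B_cX\mathbf B_c,\qquad \mathcal W(X)=\Pi\,\psi(\Pi X\Pi)\,\Pi,\qquad \sigma=\frac{\mathcal W(\tilde S)}D.$$
Note that $\Psi(\mathbf X)_{12}=\psi(X)$.

Let $\mathcal P$ be the orthogonal projection onto circulants, and let $\mathcal P_0X=\mathcal P(\Pi X\Pi)=\Pi(\mathcal PX)\Pi$. Since $\mathcal P$ averages conjugations by permutation matrices, both maps contract the operator norm. We have $\mathcal P_0Z=Z$ and $\mathcal P_0\tilde S=\sqrt{r(1-r)/p}\,Z$.

**Lemma A.1.** *With probability at least $1-p^{-10}$, the following hold for all $c,i,j$.*

- **(T1)** *$\|\Sigma_0-I\|\le L\varepsilon$, and each label occurs $D+O_\prec(\sqrt p)$ times. Also $\|\tilde S\|,\|Z\|\prec\sqrt p$, $|Z|_\infty\prec1$, and $\|Z\|_F^2=p^2(1+O_\prec(\varepsilon))$.*
- **(T2)** *If $i\ne j$, then $\sum_ch_c(i)h_c(j)=r^2p+O_\prec(\sqrt p)$.*
- **(T3)** *Let $F,F'\in\{\mathbf Z,\tilde{\mathbf S}\}$ and $W\in\{I,\mathbf B_c,\mathbf B_c^2\}$. Then $|FWQ|_\infty\prec\varepsilon$, and $(FWF')_{ij}\prec\sqrt p$ for $j\notin\{i,\pi_ci\}$. If $a+b=c$, then $(ZB_c^\top Z)(a,b)=D+O_\prec(\sqrt p)$.*
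- **(T4)** *The off-diagonal entries of $\sum_c\operatorname{Diag}(\hat w_c)\tilde{\mathbf S}\mathbf B_c$ are $\prec\varepsilon$.*
- **(T5)** *The matrix with columns $(\Pi h_c)_{c\in G}$ and the matrix with columns $(\mathbf B_c\tilde{\mathbf S}e_i)_{c\in G}$ have norm $\prec\sqrt p$. Also $\|\sum_c\hat w_c(i)\mathbf B_c\Pi\|\prec\varepsilon$.*
- **(T6)** *$\|\mathcal WX-r\mathcal P_0X\|_F\prec\varepsilon\|X\|_F$ for all $X$.*
- **(T7)** *The matrix $\sigma'=\sigma-\mathcal P_0\tilde S/p$ satisfies $\|\mathcal P_0\sigma'\|_F\prec\varepsilon^2$, and $|\sigma|_\infty,|\sigma'|_\infty\prec\varepsilon^3$.*

*Proof.* We use two standard tools, each with failure probability at most $p^{-20}$, and take a union bound over $O(p^3)$ events.

First, let $X$ be a polynomial of degree at most three in the bits of $S$. Let $\mathcal I(X)$ be the sum, over all bits, of the mean squared change in $X$ when that bit is flipped. The Efron–Stein inequality gives $\operatorname{Var}X\le\mathcal I(X)$. Hypercontractivity [16, Theorem 10.21] gives
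$$\|X-\mathbb EX\|_{L^q}\le\big(q/\min(r,1-r)\big)^{3/2}\sqrt{\operatorname{Var}X}\qquad(q\ge2).$$
Taking $q=\log p$ yields $X-\mathbb EX\prec\sqrt{\mathcal I(X)}$.

Second, consider either a $p\times p$ matrix with independent bounded entries, or a sum of $p$ independent matrices of bounded norm and dimension at most $p^2$. By the matrix Bernstein inequality [17], it is within $O_\prec(\sqrt p)$ of its mean in operator norm.

*(T1), (T2), (T4).* The counts, the entries of $Z$ and the Fourier eigenvalues of $Z$ are sums of independent bounded variables, so Bernstein's inequality applies. The bound on $\tilde S$ is the second tool, and $\|Z\|_F$ is treated below. In (T2) the terms are independent, and all but at most one have mean $r^2$. In (T4), $D$ times the $(a,a')$ entry is
$$\sum_c\big(S(a,c-a)-r/2\big)\,\tilde S(a,c-a')\,S(a',c-a').$$
For $a\neq a'$ this has mean zero and $\mathcal I=O(p)$. The other block is symmetric to this one.

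*(T3).* An entry of $FWF'$ is a sum of at most $p$ terms $\xi\omega\xi'$. Here $\xi,\xi'$ are centered linear forms in the bits, and $\omega$ is a bit or the constant 1.

Only $O(p)$ bits occur outside the $Z$ factors, each in $O(1)$ terms. Flipping any bit changes $Z$ by $\prec\varepsilon$ on one difference class and by $\prec\varepsilon^3$ on the others. Each class occurs in at most two terms. Hence $\mathcal I\prec p+p^2\varepsilon^2\prec p$.

If $j\notin\{i,\pi_ci\}$, then $\xi$ and $\xi'$ are entries at cells with different differences. Indeed, the cells $(a,k)$ and $(a',k)$ have equal differences only if $a=a'$, and the cells $(a,k)$ and $(c-k,b)$ do only if $a+b=c$. The products of corresponding coefficients of $\xi$ and $\xi'$ therefore have absolute sum $\prec\varepsilon$. So each term has mean $\prec\varepsilon$.

For $ZB_c^\top Z$ at $a+b=c$ we have $\xi=\xi'$, with variance $1-1/p$, and each term has mean $r+O_\prec(\varepsilon)$. Likewise, each diagonal entry of $ZZ^\top$ is $p+O_\prec(\sqrt p)$, which completes (T1).

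Finally, $p$ times an entry of $FWQ$ is a sum of terms $\xi\omega$, with $\mathcal I\prec p$. All but at most one of these terms have mean $\prec\varepsilon$, and the remaining mean is bounded.

*(T5).* Each half of the matrix with columns $h_c-r\mathbf 1$ has independent centered entries, which gives the first bound.

For the second, take $i=a$ in the first copy; the other case is symmetric. The nonzero entries, indexed by $(a',c)$, are $S(a',c-a')\tilde S(a,c-a')$. The row $a'=a$ has norm at most $\sqrt p$. Conditionally on row $a$ of $S$, the remaining entries are independent with means $r\tilde S(a,c-a')$. These means form rows of a circulant whose eigenvalues are $\prec\sqrt p$.

For the third, write
$$D\sum_c\hat w_c(i)\mathbf B_c\Pi=\sum_c(h_c(i)-r)\mathbf B_c\Pi+\tfrac r2\tilde{\mathbf S}\Pi.$$
The matrices $(h_c(i)-r)\mathbf B_c$ are independent. The mean of their sum has bounded entries and is supported on one row and one column.

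*(T6).* The maps $X\mapsto B_cX^\top B_c$ are independent self-adjoint contractions for the Frobenius norm. We have
$$D\psi(X)(a,b)=\sum_cS(a,c-a)\,S(c-b,b)\,X(c-b,c-a).$$
Thus $\mathbb E[D\psi]=r^2p\,\mathcal P+r(1-r)\,\mathrm{Id}$. So $\psi-r\mathcal P$ has norm $\prec\varepsilon$ as an operator for the Frobenius norm, and (T6) follows.

*(T7).* By (T1), $\Pi\tilde S\Pi=\tilde S-F$ with $|F|_\infty\prec\varepsilon$. Each entry of $D\psi(\tilde S)$ has mean $O(1)$ and $\mathcal I=O(p)$. This gives the entrywise bounds. Next,
$$\mathcal P_0\sigma'=D^{-1}\mathcal P_0(\psi-r\mathcal P)(\tilde S-F).$$
The contribution of $F$ has Frobenius norm $\prec\varepsilon^2$, by the bound just proved on $\psi-r\mathcal P$.

Let $m(a,b)=\sum_cS(a,c-a)S(c-b,b)$. By self-adjointness, the entries of $\mathcal P(\psi-r\mathcal P)\tilde S$ are $X_u/(pD)$, where
$$X_u=\sum_{a-b=u}\tilde S(a,b)\big(m(a,b)-r^2p\big).$$
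Its mean is $O(p)$. Flipping a bit changes at most two of the numbers $m(a,b)$ in this sum, each by at most one. For the $p$ bits with difference $u$, there is a further change of mean square $O(p)$. Hence $\mathcal I=O(p^2)$ and $X_u\prec p$. So the contribution of $\tilde S$ also has Frobenius norm $\prec\varepsilon^2$. ∎

From now on $S$ satisfies (T1)–(T7). Since $\Psi(X)_{ij}=D^{-1}\sum_ch_c(i)h_c(j)X_{\pi_ci,\pi_cj}$, the Cauchy–Schwarz inequality gives the first two bounds below. The third follows from $\psi(Z)=m\circ Z/D$ and (T2).
$$\rho(\Psi X)\prec\varepsilon\|X\|_F,\qquad \rho(\mathcal WX)\prec\varepsilon\|X\|_F,\qquad |\mathcal WZ-rZ|_\infty\prec\varepsilon.\tag{A.1}$$

## Appendix B. The interpolant at a regular feature matrix

After one step the feature matrix nearly annihilates the constant vectors of the two blocks. The next definition separates these two directions from the rest.

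**Definition B.1.** A matrix $M\succeq0$ is *$K$-regular with amplitude* $\lambda\in[0,L^2\varepsilon^2]$ if the following hold.

1. There is a rank-two orthogonal projector $Q_M$ commuting with $M$, with $\|Q_M-Q\|\le K\varepsilon^2$. Either $\|MQ_M\|\le\varepsilon^{1/2}$, or $M=I$ and $Q_M=Q$.
2. Write $N:=M(I-Q_M)+Q_M=I+\Delta+E+\mathbf C$, with $\Delta$ diagonal and $E$ even with zero diagonal. With $\Gamma=C-\lambda Z$,
$$\|\Delta\|\le2L\varepsilon,\quad \|E\|_F\le K\varepsilon,\quad \rho(E)\le\varepsilon^{1.6},\quad \|C\|\le K\varepsilon,\quad \rho(\Gamma)\le\varepsilon^{1.8}.$$

Fix such an $M$. Since $(N-I)Q_M=0$ and $\|N-I\|\lesssim\varepsilon$, we have $\|(N-I)Q\|\lesssim\varepsilon^3$. Taking odd and even parts gives
$$\|\mathbf CQ\|\lesssim\varepsilon^3,\qquad \|E\mathbf 1\|_\infty\prec\varepsilon.\tag{B.1}$$

We use two classes of errors.

- A matrix is *flat* if it equals $F+F'$ with $|F|_\infty\prec\varepsilon^3$, $\|F'\|_F\lesssim\varepsilon^{1.8}$ and $|F'|_\infty\lesssim\varepsilon^{2.6}$. A flat matrix has Frobenius norm $\prec\varepsilon$, has $\rho\lesssim\varepsilon^{1.8}$, and has entries $\lesssim\varepsilon^{2.6}$.
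- A matrix $F$ is *slight* if $\|F\|\lesssim\varepsilon^2$ and $\|F\|_F\lesssim\varepsilon\phi$, where $\phi=\|C\|_F+\varepsilon\lesssim1$.

Both classes are preserved by averaging over $c$ and by multiplying by $\mathbf B_c$, $Q$ or $\Pi$. Flatness is also preserved by setting entries to zero.

By (T3), and because the terms containing $\Gamma$ have Frobenius norm $\lesssim\varepsilon^{1.8}$ and entries $\lesssim\varepsilon^{2.8}$,
$$CB_c^\top C=\lambda^2D\,\big(1_{\{a+b=c\}}\big)_{a,b}+\text{flat}.\tag{B.2}$$

Write the interpolant as $f_c(x)=\frac12x^\top A_cx$, where
$$A_c=M\Lambda_cM,\qquad \Lambda_c=\sum_{a,b}\alpha_c(a,b)\,x_{ab}x_{ab}^\top=\boldsymbol\alpha_c+\operatorname{Diag}(z_c),\qquad z_c=\boldsymbol\alpha_c\mathbf 1,$$
and $\alpha_c$ is supported on the training set. Subscripts 1 and 2 denote the two blocks of a vector or of an even matrix. For $w\in\mathbb R^{2p}$, let $w^\oplus(a,b)=w_1(a)+w_2(b)$. Put
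$$T_c=E_1B_c+B_cE_2+CB_c^\top C.$$

**Lemma B.2 (Expansion of the interpolant).** *The kernel matrix is invertible. For each $c$ there is a vector $\delta_c$ with $\|\delta_c\|_\infty\lesssim\varepsilon^{2.6}$ and $\|\delta_c\|_2\lesssim\varepsilon^2$ such that the following hold.*

*(a) On test pairs, $f_c=(\hat w_c+\delta_c)^\oplus+T_c+\text{flat}$.*

*(b) $\Pi A_c\Pi=\Pi(\mathbf B_c+\mathbf Y_c+V_c)\Pi$, where $V_c$ is even and symmetric, and*
$$Y_c=S'\circ T_c-\tilde S\circ(\hat w_c+\delta_c)^\oplus+\text{flat},\qquad V_c=\mathbf C\mathbf B_c+\mathbf B_c\mathbf C+\operatorname{Diag}(z_c)+\text{slight}.$$

*(c) $\|z_c+2\operatorname{diag}(\mathbf C\mathbf B_c)\|_\infty\lesssim\varepsilon^2$. In particular, $\|z_c\|_\infty\lesssim\varepsilon^{1.8}$ and $\|z_c\|_2\lesssim\phi$.*

*(d) $\|\Lambda_c\|\lesssim1$ and $\|\Lambda_cQ_M\|\lesssim\varepsilon^{1.8}$. Moreover, $\|\Lambda_cMQ_M\|$ is $\lesssim\varepsilon^{2.3}$ if $M\neq I$, and $\lesssim\varepsilon^2$ if $M=I$.*

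*Proof.* We drop the subscript $c$.

**1. Invertibility.** Write $M=N-\Theta$ with $\Theta=(I-M)Q_M$. Then $\|\Theta\|\le1$, $\rho(\Theta)\le2\varepsilon$ and $\|\Theta\Pi\|\lesssim\varepsilon^2$. For any $\alpha$ supported on the training set, $\Lambda Q=z\mathbf 1^\top/p$. Hence $\|\Lambda Q_M\|_F\lesssim\varepsilon\|\Lambda\|_F$, and so $\|M\Lambda M-\Lambda\|_F\lesssim\varepsilon\|\Lambda\|_F$. The quadratic form of the kernel matrix at $\alpha$ is $\langle\Lambda,M\Lambda M\rangle\ge\frac12\|\Lambda\|_F^2$. Thus that matrix is positive definite.

**2. Exact equations.** Let $P$ be the orthogonal projection onto the complement of $v=(\mathbf 1,-\mathbf 1)$, and put $w=\frac12P\operatorname{diag}(A)$. Then $f=A_{12}+w^\oplus$ on all pairs. Define
$$R=A_{12}-(I+\Delta_1)\alpha(I+\Delta_2),\qquad A^\circ=A-N\boldsymbol\alpha N-\operatorname{Diag}(z).$$
On test pairs, $f=w^\oplus+R$. The interpolation condition, the relation $z\perp v$, and block multiplication give, respectively,
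$$(I+\Delta_1)\alpha(I+\Delta_2)=B-S\circ(w^\oplus+R),\tag{B.3}$$
$$z=2w-P\operatorname{diag}(N\boldsymbol\alpha N+A^\circ),\tag{B.4}$$
$$R=E_1\alpha+\alpha E_2+C\alpha^\top C+E_1\alpha\Delta_2+\Delta_1\alpha E_2+E_1\alpha E_2+A^\circ_{12}.\tag{B.5}$$

**3. A priori bounds.** Let $\nu$ be the largest absolute row sum of $\boldsymbol\alpha$, and let $\zeta=\|z\|_\infty+\varepsilon^2\nu$. Then $\|\Lambda Q_M\|\lesssim\zeta$.

The matrix $A^\circ$ is $N\operatorname{Diag}(z)N-\operatorname{Diag}(z)$ plus the terms $-\Theta\Lambda N$, $-N\Lambda\Theta$ and $\Theta\Lambda\Theta$, each of rank at most two. It follows that
$$\|A^\circ\|_F\lesssim\zeta,\qquad |A^\circ|_\infty\lesssim\varepsilon\zeta,\qquad \rho(R)\lesssim\varepsilon^{1.6}\nu+\zeta,\qquad \|R\|_F\lesssim\varepsilon\nu+\zeta.$$
The even part of $N\boldsymbol\alpha N$ is $\mathbf C\boldsymbol\alpha(I+\Delta+E)$ plus its transpose. Since $|C|_\infty\prec\varepsilon^{1.8}$, its diagonal is $\lesssim\varepsilon^{1.8}\nu$. So (B.4) gives $\zeta\lesssim\|w\|_\infty+\varepsilon^{1.8}\nu$.

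Taking row and column sums in (B.3) gives, entrywise,
$$D\Sigma w=h-(\mathbf S\circ\mathbf R)\mathbf 1-z+O_\prec(\varepsilon\nu).$$
By (T1) and (T3), $\mathbf Sh=r^2p\mathbf 1+O_\prec(\sqrt p)$, so $D\Sigma\hat w=h+O_\prec(\varepsilon)$ entrywise. Both $w$ and $\hat w$ are orthogonal to $v$.

We have $\Sigma v=0$ and $\|\Sigma-I-\mathbf J/p\|\prec\varepsilon$, so $\Sigma$ has an inverse of norm at most 2 on $v^\perp$. That inverse also has norm $\prec1$ on $\ell_\infty$. Indeed, $\Sigma x=y$ implies $\Sigma_0x=y-\mathbf Sx/D$, and $\|\mathbf Sx/D\|_\infty\prec\varepsilon\|x\|_2\prec\|y\|_\infty$. Therefore
$$\|w-\hat w\|_\infty\lesssim\varepsilon^3+\varepsilon^{2.6}\nu+\varepsilon\zeta,\qquad \|w-\hat w\|_2\lesssim\varepsilon^2(1+\nu)+\varepsilon\zeta.$$

Combining these bounds yields $\zeta\lesssim\varepsilon^2+\varepsilon^{1.8}\nu$ and $\|w\|_\infty\lesssim\varepsilon^2+\varepsilon^{2.6}\nu$. Now (B.3) gives
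$$\nu\lesssim1+p\|w\|_\infty+\sqrt p\,\rho(R)\lesssim1+\varepsilon^{0.6}\nu.$$
Hence $\nu\lesssim1$, and consequently
$$\zeta\lesssim\varepsilon^{1.8},\quad \|R\|_F\lesssim\varepsilon,\quad \|w-\hat w\|_\infty\lesssim\varepsilon^{2.6},\quad \|w-\hat w\|_2\lesssim\varepsilon^2,\quad \|w\|_\infty\prec\varepsilon^2.$$
Since $\tilde S\circ w^\oplus=\operatorname{Diag}(w_1)\tilde S+\tilde S\operatorname{Diag}(w_2)$, equation (B.3) also gives
$$\|\alpha-B+rw^\oplus\|\lesssim\varepsilon,\qquad \rho(\alpha-B)\lesssim\varepsilon.\tag{B.6}$$

**4. The odd part.** The matrix $A^\circ_{12}$ is flat. So is a product of a block of $E$ with a matrix of norm $\lesssim\varepsilon$, and so is any matrix of norm $\lesssim\varepsilon^3$. By (B.1), $C(w^\oplus)^\top C$ is flat, and $E_1w^\oplus+w^\oplus E_2-(Ew)^\oplus$ has entries $\prec\varepsilon^3$. Substituting (B.6) in (B.5) gives
$$R=T-r(Ew)^\oplus+\text{flat}.$$
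The vector $\delta=w-\hat w-rEw$ obeys the stated bounds, which proves (a). For the odd part of (b), use $A_{12}=B-S\circ(w^\oplus+R)+R$, together with $\Pi u^\oplus\Pi=0$ for every vector $u$.

**5. The even part.** By (B.6), $\operatorname{diag}(N\boldsymbol\alpha N)=2\operatorname{diag}(\mathbf C\mathbf B)+O_\lesssim(\varepsilon^2)$. Since $\operatorname{diag}(\mathbf C\mathbf B)\perp v$, part (c) follows from (B.4).

The following matrices are slight:

- $\mathbf C\boldsymbol\alpha(\Delta+E)$, by regularity;
- $\mathbf C(\boldsymbol\alpha-\mathbf B)\Pi$, by (B.1), (B.6) and $\Pi w^\oplus\Pi=0$;
- $N\operatorname{Diag}(z)N-\operatorname{Diag}(z)$, by (c);
- the three $\Theta$ terms, after multiplication by $\Pi$ on both sides.

This proves the even part of (b).

The first two bounds in (d) were shown in Step 3. If $M\neq I$, use $\Lambda MQ_M=(\Lambda Q_M)(MQ_M)$. If $M=I$, then $C=0$, and (c) gives $\|\Lambda Q\|\lesssim\varepsilon^2$. ∎

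## Appendix C. One step of RFM

Write $X\equiv Y$ if $X-Y$ is the sum of a diagonal matrix of norm $\lesssim\varepsilon^{1.8}$, a flat even matrix and a slight odd matrix. This relation is preserved by averaging, transposition and multiplication by $\Pi$. If $\|X\|_F\lesssim\varepsilon^2$ and the even part of $X$ has entries $\lesssim\varepsilon^{2.6}$, then $X\equiv0$. In particular, this holds when $\|X\|\lesssim\varepsilon^3$.

For a fixed $c$, a *word* is a product of a bounded number of factors $\mathbf B_c$ and $Q$, possibly none. A *first-order matrix* is a signed sum of a bounded number of terms $WFW'$, where $W,W'$ are words and $F$ has one of three types:

- (i) $\mu\mathbf Z$ or $\mu\tilde{\mathbf S}$, with $\mu\prec\varepsilon^2$;
- (ii) diagonal, with norm $\prec\varepsilon$;
- (iii) $\|F\|\lesssim\varepsilon$, $\rho(F)\lesssim\varepsilon^{1.6}$ and $\|F\|_F\lesssim\varepsilon^{0.8}$.

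First-order matrices have norm $\lesssim\varepsilon$. The matrices $N-I$, $\mathbf Y_c$ and $V_c$ are first-order. Indeed, $\lambda\mathbf Z$ has type (i), and $\Delta$ has type (ii). The $\hat w_c$ part of $\mathbf Y_c$ is $-\operatorname{Diag}(\hat w_c)\tilde{\mathbf S}-\tilde{\mathbf S}\operatorname{Diag}(\hat w_c)$, which is built from type (i) because $\operatorname{Diag}(\hat w_c)=(\mathbf B_c^2-\frac r2I)/D$. All remaining parts have type (iii).

**Lemma C.1 (Products).** *The even part of a product of two first-order matrices, for the same $c$, is $\equiv0$.*

*Proof.* Consider a term $W_0FW_1F'W_2$. If $F$ or $F'$ has type (iii), the term has Frobenius norm $\lesssim\varepsilon^{1.8}$ and entries $\lesssim\varepsilon^{2.6}$. If the types are (i) and (ii), its entries are $\prec\varepsilon^3$.

Suppose both have type (i), or both have type (ii). All entries of $FW_1F'$ are then $\prec\varepsilon^2$. We claim that those with $j\notin\{i,\pi_ci\}$ are $\prec\varepsilon^3$.

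If $W_1$ contains no $Q$, this is (T3) for type (i), and immediate for type (ii). Otherwise, write $W_1=WQW'$ with $W\in\{I,\mathbf B_c,\mathbf B_c^2\}$. Then $|FWQ|_\infty\prec\varepsilon^3$, and $W'F'$ has absolute column sums $\prec1$. This proves the claim.

Multiplication by $\mathbf B_c$ or $Q$ on either side preserves these entry bounds. The positions $(i,\pi_ci)$ lie in the odd part, so the lemma follows. ∎

Let $\eta=0$ for an NFA step and $\eta=1$ for a FACT step. Up to a positive scalar, the update is $M'=\mathcal G^s$, where
$$\mathcal G=\frac1D\sum_cA_c\Sigma A_c\quad(\eta=0),\qquad\qquad \mathcal G=\frac1D\sum_cM\Lambda_cM\Lambda_cM\quad(\eta=1).$$

**Lemma C.2 (One step).** *Let $M$ be $K$-regular and $s\in[1/4,1/2]$. There is a rank-two orthogonal projector $Q'$ commuting with $M'$ such that $\|M'Q'\|\lesssim\varepsilon$. The distance $\|Q'-Q_M\|$ is $\lesssim\varepsilon^{2.3}$ if $M\ne I$, and $\lesssim\varepsilon^2$ if $M=I$. The parts of $N'=M'(I-Q')+Q'$ satisfy $\|\Delta'\|\le2L\varepsilon$ and*
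$$\|E'\|_F\le\|E\|_F+O_\prec(\varepsilon),\qquad \rho(E')\le\rho(E)+O_\lesssim(\varepsilon^{1.8}),\qquad |E'|_\infty\le|E|_\infty+O_\lesssim(\varepsilon^{2.6}),$$
$$C'=2sC+(2-\eta)s\,\mathcal WC+(1-\eta)s\,\sigma+\text{slight}.$$

*Proof.* **1. A common form for the two updates.** Let $H=\Sigma_0+\tilde{\mathbf S}/D$ if $\eta=0$, and $H=N^{-1}$ if $\eta=1$. By Lemma B.2(d), $\|A_cQ\|\lesssim\varepsilon^2$.

In the first case, $\Sigma-H=Q\mathbf JQ/p$. In the second, $M-MHM=Q_M(M-M^2)Q_M$. In both cases, therefore, $\|\mathcal G-D^{-1}\sum_cA_cHA_c\|\lesssim\varepsilon^3$.

Now substitute $A_c=\Pi A_c\Pi+QA_c+\Pi A_cQ$, and note that $\|QH\Pi\|\lesssim\varepsilon$. Each term involving the last two summands either has norm $\lesssim\varepsilon^3$, or has norm $\lesssim\varepsilon^2$ and an outer factor $Q$. All such terms are $\equiv0$. Thus
$$\mathcal G\equiv\frac1D\sum_c(\bar B_c+X_c)H(\bar B_c+X_c),\qquad \bar B_c=\Pi\mathbf B_c\Pi,\quad X_c=\Pi(\mathbf Y_c+V_c)\Pi.$$
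Put $H_1=H-I$ if $\eta=0$, and $H_1=I-N$ if $\eta=1$. Then $H_1$ is first-order, and $H=I+H_1+\eta H_1^2$ up to norm $\lesssim\varepsilon^3$.

**2. Terms of second and higher order are $\equiv0$.** Terms with at least three factors $X_c$ or $H_1$ have norm $\lesssim\varepsilon^3$. The second-order terms are $X_c^2$, $\eta\bar B_cH_1^2\bar B_c$, and $X_cH_1\bar B_c$ with its transpose. Lemma C.1 handles their even parts.

In their odd parts, any product containing $V_c$ or $\mathbf C$ is slight, because these two matrices have Frobenius norm $\lesssim\phi$. By parity, the only other odd term, up to transposition, occurs for $\eta=0$. It is
$$\frac1D\sum_c\Pi\mathbf Y_cH^\circ\mathbf B_c\Pi,\qquad H^\circ=\frac{\Pi\tilde{\mathbf S}\Pi}D,\qquad \|H^\circ\|\prec\varepsilon,\quad \|H^\circ\|_F\prec1.$$
Apart from its $\hat w_c$ part, $\mathbf Y_c$ has Frobenius norm $\lesssim\varepsilon$, and so contributes Frobenius norm $\lesssim\varepsilon^2$. For the $\hat w_c$ part, apply the last bound of (T5) row by row:
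$$\Big\|\sum_c\operatorname{Diag}(\hat w_c)X\mathbf B_c\Pi\Big\|_F\prec\varepsilon\|X\|_F\quad\text{for every }X.$$
Using this with $X=\tilde{\mathbf S}H^\circ$ and with $X=H^\circ$, this part also contributes Frobenius norm $\prec\varepsilon^2$.

**3. The terms without $X_c$.** By (T2), $\Psi(Q)\equiv rQ$. Hence
$$\frac1D\sum_c\bar B_c^2=\Pi\big(\Sigma_0-\Psi(Q)\big)\Pi\equiv\Pi+\Sigma_0-I.$$
Next, $D^{-1}\sum_c\bar B_cH_1\bar B_c=\Pi\Psi(\Pi H_1\Pi)\Pi$. Its off-diagonal block is exactly $(1-\eta)\sigma-\eta\mathcal WC$. By (B.1), centering changes the even part of $H_1$ by entries $\prec\varepsilon^3$. So the even part of this term is
$$\equiv\operatorname{Diag}\big(\mathbf S\operatorname{diag}(H_1)/D\big)-\eta\,\Pi\Psi(E)\Pi.$$

**4. The cross terms.** These are $D^{-1}\sum_c\Pi(\mathbf Y_c+V_c)\Pi\mathbf B_c\Pi$ and its transpose. We first remove the middle $\Pi$.

Write $Q=u_1u_1^\top+u_2u_2^\top$, where $u_k$ is the constant unit vector on block $k$. By (T5), the matrix with columns $\Pi\mathbf B_cu_k$ has norm $\prec1$. The matrix with columns $(\mathbf Y_c+V_c)u_k$ has Frobenius norm $\lesssim1$. So $D^{-1}\sum_c(\mathbf Y_c+V_c)Q\mathbf B_c\Pi$ has Frobenius norm $\lesssim\varepsilon^2$.

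Its even part has entries $\lesssim\varepsilon^{2.6}$, because $|\mathbf Y_cQ|_\infty\lesssim\varepsilon^{2.6}$. This follows from (T3) for the $\hat w_c$ part, and from $|FQ|_\infty\le\varepsilon\rho(F)$ for the rest. Thus the middle $\Pi$ may be dropped.

*The odd contribution.* We have
$$\frac1D\sum_c(V_c\mathbf B_c+\mathbf B_cV_c)\equiv\mathbf C\Sigma_0+\Sigma_0\mathbf C+2\Psi(\mathbf C)\equiv2\mathbf C+2\Psi(\mathbf C).$$
Here the term $D^{-1}\sum_c\operatorname{Diag}(z_c)\mathbf B_c$ is slight, because its $(i,j)$ entry is $\lesssim\varepsilon^2(|\mathbf C_{ij}|+\varepsilon^2)$ by Lemma B.2(c). By (B.1), the centered off-diagonal block is $2C+2\mathcal WC$ up to a slight error.

*The even contribution.* We treat the parts of $Y_c$ in $D^{-1}\sum_c\mathbf Y_c\mathbf B_c$ in turn.

- The flat part remains flat. By (B.2), the same holds for $S'\circ(CB_c^\top C)$. Its main term is supported on test pairs with label $c$, so its product with $\mathbf B_c$ vanishes.
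- The $\hat w_c$ part has diagonal $\prec\varepsilon^2$. Its other entries are $\prec\varepsilon^3$, by (T4), (T3) and the identity $\sum_c\operatorname{Diag}(\hat w_c)\mathbf B_c=(1-r/2)\mathbf S/D$.
- The $\delta_c$ part has entries $\lesssim\varepsilon^{2.6}$. Both $\sum_c\operatorname{Diag}(\delta_c)\tilde{\mathbf S}\mathbf B_c$ and $\tilde{\mathbf S}\sum_c\operatorname{Diag}(\delta_c)\mathbf B_c$ have Frobenius norm $\prec\sqrt p\,(\sum_c\|\delta_c\|_2^2)^{1/2}\lesssim1$. For the first, apply (T5) row by row. For the second, use that the $\mathbf B_c$ have disjoint supports. After division by $D$, this part is $\equiv0$.

Only $\mathbf S'\circ(E\mathbf B_c+\mathbf B_cE)$ remains. Together with its transposed contribution and the term $-\eta\Psi(E)$ from Step 3, it gives $2\Pi\mathcal L(E)\Pi$, where
$$\mathcal L(E)_{ij}=\frac{(\mathbf S'\mathbf S+\mathbf S\mathbf S')_{ij}}{2D}E_{ij}+\frac1D\sum_ch_c(i)h_c(j)\,\frac{\mathbf S'_{i,\pi_cj}+\mathbf S'_{j,\pi_ci}-\eta}2\,E_{\pi_ci,\pi_cj}.$$
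For distinct $i,j$ in one block, the first coefficient is $1-r+O_\prec(\varepsilon)$, by (T3). The second term is bounded entrywise by $\Psi(|E|)$, where $|E|$ is the entrywise absolute value.

On matrices with zero diagonal, $\Psi$ is self-adjoint and has nonnegative coefficients with row sums $r+O_\prec(\varepsilon)$, by (T2). By the Schur test, $\mathcal L$ therefore has norm at most $1+O_\prec(\varepsilon)$ for both $\|\cdot\|_F$ and $|\cdot|_\infty$. By (A.1), $\rho(\mathcal LE)\le\rho(E)+O_\lesssim(\varepsilon^2)$.

Collecting Steps 1–4, the matrix $\Xi=\mathcal G-\Pi$ satisfies
$$\Xi_{\rm even}\equiv\operatorname{Diag}(d)+2\Pi\mathcal L(E)\Pi,\qquad \Xi_{12}=2C+(2-\eta)\mathcal WC+(1-\eta)\sigma+\text{slight},\tag{C.1}$$
where $d=\operatorname{diag}(\Sigma_0-I)+\mathbf S\operatorname{diag}(H_1)/D$ and $\|d\|_\infty\le3.1L\varepsilon$.

**5. Taking the power.** By (C.1), (A.1) and (T7), $\Xi$ is first-order. It is the sum of a type (i) multiple of $\mathbf Z$, a type (ii) diagonal matrix and a type (iii) matrix. In particular $\|\Xi\|\lesssim\varepsilon$, so $\mathcal G$ has exactly two eigenvalues below $1/2$. Let $Q'$ be their spectral projector.

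The definition of $\mathcal G$ gives $\|\mathcal G^{1/2}Q_M\|\lesssim\max_c\|\Lambda_cMQ_M\|$. Since the two projectors have equal rank, and by the min–max principle,
$$\|Q'-Q_M\|=\|(I-Q')Q_M\|\le\sqrt2\,\|\mathcal G^{1/2}Q_M\|,\qquad \|\mathcal GQ'\|\le\|\mathcal G^{1/2}Q_M\|^2\lesssim\varepsilon^4.$$
Lemma B.2(d) and $s\ge1/4$ now give the claims about $Q'$.

We have $N'=(I+\Xi')^s$, where $\Xi'=\Xi+(Q'-Q)-\mathcal GQ'$. The matrix $Q'-Q=Q'(Q'-Q)+(Q'-Q)Q$ has Frobenius norm $\lesssim\varepsilon^2$ and entries $\lesssim\varepsilon^3$. So $\Xi'\equiv\Xi$, and $\Xi'$ is first-order. Its odd part has Frobenius norm $\lesssim\phi$. Together with Lemma C.1, this shows $\Xi'^2\equiv0$. The binomial series then gives $N'\equiv I+s\Xi$.

The remaining claims follow from (C.1), the inequality $2s\le1$, and the bounds on $\mathcal L$. For the centering, use
$$\|\Pi X\Pi\|_F\le\|X\|_F,\qquad \rho(\Pi X\Pi)\le\rho(X)+\varepsilon\|X\|_F,\qquad |\Pi X\Pi-X|_\infty\le3\varepsilon\rho(X).\qquad∎$$

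## Appendix D. Proofs of Theorem 3.1 and Proposition 5.1

Normalize the iterates as in Appendix C. Let $\chi_j=1$ if the step from $M_j$ is an NFA step, and $\chi_j=0$ otherwise. By the definitions,
$$\lambda_1Z=s\,\mathcal P_0\tilde S/p,\qquad \lambda_{j+1}=g\lambda_j+\chi_j\lambda_1.$$
Put $\ell=\max(1,g)$. If $t\le L$ and $\gamma_t\le L$, then every $j\le t$ satisfies $\gamma_j\le L$ and
$$\lambda_j\le L^2\varepsilon^2,\qquad \lambda_j\prec\varepsilon^3\ell^j,\qquad \ell^j\prec\varepsilon^{-1}.\tag{D.1}$$
Take $K=p^{\kappa'}$. We prove by induction that $M_t$ is $K$-regular with amplitude $\lambda_t$. This holds for $M_0=I$. Assume it for all $j<t$.

**1. The directions that are not amplified.** Sum the increments in Lemma C.2 over at most $L$ steps, using $K=L$ for the first step. For all $j\le t$, this gives $\|\Delta_j\|\le2L\varepsilon$ and
$$\|Q_{M_j}-Q\|\prec\varepsilon^2,\qquad \|E_j\|_F\prec\varepsilon,\qquad \rho(E_j)\lesssim\varepsilon^{1.8},\qquad |E_j|_\infty\lesssim\varepsilon^{2.6}.\tag{D.2}$$
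Also $\|M_jQ_{M_j}\|\lesssim\varepsilon$ for $j\ge1$. Only the conditions on $C_t$ and $\Gamma_t$ remain.

**2. The linear dynamics.** Let $\mathcal U=2s\,\mathrm{Id}+(2-\eta)s\mathcal W$, with $\eta$ that of the steps after the first. Since $C_0=0$, we have for all $j<t$
$$C_{j+1}=\mathcal UC_j+\chi_js\sigma+R_j,\qquad \|R_j\|\lesssim\varepsilon^2,\qquad \|R_j\|_F\lesssim\varepsilon(\|C_j\|_F+\varepsilon).$$
By (T6), for $k\le L$,
$$\big\|\mathcal U^kX-(2s)^k(X-\mathcal P_0X)-g^k\mathcal P_0X\big\|_F\prec\varepsilon\ell^k\|X\|_F.\tag{D.3}$$
Since $\varepsilon\|X\|_F\le\|X\|$, the map $\mathcal U^k$ increases both the Frobenius and the operator norm by a factor $\prec\ell^k$.

Also $\|C_{j+1}\|_F\le(g+O_\lesssim(\varepsilon))\|C_j\|_F+O_\prec(\varepsilon)$. Hence $\|C_j\|_F\prec\varepsilon\ell^j$ and $\|R_j\|_F\lesssim\varepsilon^2\ell^j$.

**3. The deviation from $\lambda_jZ$.** It satisfies
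$$\Gamma_{j+1}=\mathcal U\Gamma_j+\lambda_j(\mathcal UZ-gZ)+\chi_js\sigma'+R_j.\tag{D.4}$$
By (A.1) and (D.1), the second term has entries $\prec\varepsilon^4\ell^j$. By (T7) and (D.3), $\|\mathcal U^k\sigma'\|_F\prec\varepsilon+\varepsilon^2\ell^k\prec\varepsilon$ for $k\le t$. Unrolling (D.4) gives, for every $j\le t$,
$$\Big\|\Gamma_j-\sum_{k<j}\mathcal U^{j-1-k}R_k\Big\|_F\prec\varepsilon,\qquad \Big\|\sum_{k<j}\mathcal U^{j-1-k}R_k\Big\|_F\lesssim\varepsilon^2\ell^j.\tag{D.5}$$
In particular, $\|\Gamma_j\|_F\lesssim\varepsilon$. Now (A.1) and (D.4) give $\rho(\Gamma_{j+1})\le\rho(\Gamma_j)+O_\lesssim(\varepsilon^2)$. So $\rho(\Gamma_t)\lesssim\varepsilon^2$, which implies $\rho(\Gamma_t)\le\varepsilon^{1.8}$.

**4. The operator norm, with a bound independent of $K$.** We claim that $\|R_j\|\prec\varepsilon^2\ell^j$ for every $j<t$. If $\ell^j\ge\varepsilon^{-1/2}$, this follows from $\|R_j\|\lesssim\varepsilon^2$.

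If $\ell^j<\varepsilon^{-1/2}$, the second quantity in (D.5) is at most $\varepsilon$, so $\|C_j\|\le\lambda_j\|Z\|+\|\Gamma_j\|_F\prec\varepsilon$. Together with (D.2), this shows that $M_j$ is $K_0$-regular for some $K_0=L^{O(1)}$ independent of $j$. Apply Lemma C.2 again, with $K_0$ in place of $K$. It gives $\|R_j\|_F\prec\varepsilon^2\ell^j$, which proves the claim.

By the first bound of (D.5) and the operator norm bound for $\mathcal U^k$,
$$\|C_t\|\prec\varepsilon+\varepsilon^2\ell^t\prec\varepsilon.$$
Hence $\|C_t\|\le K\varepsilon$, and the induction is complete.

**5. Conclusions.** Part (a) of the theorem is contained in Lemma B.2. By Lemma B.2(a), (B.2) and (D.2), at each test pair
$$f_c^{(t)}(x_{ab})=\frac{S(a,c-a)+S(c-b,b)-r}{D}+\lambda_t^2D\,1_{\{c=a+b\}}+O_\lesssim(\varepsilon^{2.6}).$$
Multiplying by $D$ gives (b), since $(D\lambda_t)^2=\gamma_t$ and $K^{O(1)}\varepsilon^{0.6}\le p^{-1/4}$.

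For $c=a+b$, both entries of $S$ in this formula vanish. By (T2), some other class has both equal to one. So $D$ times the margin of the correct class is within $2p^{-1/4}$ of $\gamma_t-2$. This proves (c).

For (d), write $M_t=N_t-Q_{M_t}+M_tQ_{M_t}$. Then $\|M_t-\Pi\|\lesssim\varepsilon$ for $t\ge1$. The centered off-diagonal block differs from $\lambda_tZ+\Pi\Gamma_t\Pi$ by Frobenius norm $\lesssim\varepsilon^2$, and $\|\Gamma_t\|_F\lesssim\varepsilon$. The size of $\lambda_tZ$ comes from (T1). This proves Theorem 3.1.

Finally, apply (C.1) at $M_t$ with both values of $\eta$. It gives $\|\mathcal G-\Pi\|\lesssim\varepsilon$. With (A.1), (T6) and (T7), it also gives
$$\big\|\Pi\mathcal G_{12}\Pi-\big(2+(2-\eta)r\big)\lambda_tZ\big\|_F\lesssim\varepsilon.$$
This proves Proposition 5.1. ∎
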